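# Which Straight-Through Estimators Are Proper: Four moments of a localized surrogate decide the stability of true minima

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with binary activations is usually trained with a straight-through estimator (STE), which substitutes a function $\rho$ for the derivative of the step function. It has been conjectured that an STE which breaks the scale symmetry of the network, such as the clipped Relu STE, is more likely to reach a true minimum of the loss. The analytic evidence is a calculation of fixed points for Gaussian input and a Relu teacher. We study the dynamics for one-hidden-layer convolutional networks with the squared loss. The input density and the labels are arbitrary, apart from Lipschitz regularity, decay, and positivity of the density at the origin. We call an STE proper if, for all such data, every nondegenerate local minimum is asymptotically stable at large filter norm and small learning rate. For bounded $\rho$ with $\int x^2|\rho|<\infty$, we prove that this holds exactly when
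$$\int\rho>0,\qquad\int|x|\rho<0,\qquad\int\operatorname{sgn}(x)\rho=\int x\rho=0.$$
Hence no monotone surrogate in this class is proper, while a suitable difference of two hard-tanh surrogates is. A proper STE makes the filter norms grow like $t^{1/3}$, which removes its own bias, and its excess loss at a nondegenerate minimum decays as $O(t^{-2/3})$. Finally, we give one model with Gaussian input in which the identity, Relu and clipped Relu STEs fail to converge to the minimum from every initial point and with every learning rate.

## 1 Introduction

Binary activations make inference cheap, but they make the loss of each sample piecewise constant in the preceding weights. Training therefore uses a surrogate derivative in the backward pass (Hinton et al. (2012); Bengio et al. (2013)). Common choices are the derivatives of the identity, the sigmoid, the hard tanh (Hubara et al. (2017)), the Relu and the clipped Relu (cRelu). All of these functions are monotone.

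The resulting update is biased. If the network can reproduce the labels, the update still vanishes at the optimum, because the residual does. A quantized network is usually misspecified, however, and then the update need not vanish at any minimum. We ask which surrogates converge to true minima in spite of this.

### 1.1 Main contribution

Our starting point is the paper *Proper Straight Through Estimator: Breaking symmetry promotes convergence to true minimum*, cited below as PSTE. It observes that the cRelu STE gradient depends on the filter norm although the loss does not, so that the gradient may vanish at a minimum for one particular norm. PSTE verifies this for one filter, Gaussian input and a Relu teacher. It conjectures that symmetry breaking favours convergence for general inputs and labels, and it does not prove convergence of the iteration.

We treat the same algorithm with any number of filters, for the regular data defined in Sec. 2.1. This class contains Gaussian mixtures with Relu, tanh and sin teachers, which are the models of PSTE.

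First, we classify all bounded surrogates with $\int x^2|\rho|<\infty$. Four moments decide whether true nondegenerate minima are stable for all regular data (Theorem 2). The symmetry has to be broken in a definite direction, so that the norm is pushed to infinity. Monotone surrogates push it the other way.

Next, we prove convergence of the discrete iteration under these conditions, for a large initial norm and a small constant learning rate (Theorem 3). For the single-filter network of PSTE, the true gradient tends to zero from every initial direction whose features are correlated with the label (Corollary 4). If the data are $C^1$ and the stationary points are nondegenerate, almost every such run converges to a true local minimum, at a rate whose exponent is sharp. For bounded data, local convergence also holds with one fresh sample per step (Proposition 5).

Finally, we show that the standard STEs can fail from every initialization even when the input is Gaussian and the loss has no spurious minimum (Theorem 6). The calculation of PSTE for its own model is unaffected, but its mechanism does not extend to general labels.

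### 1.2 Related works

Yin et al. (2019) proved convergence of the Relu and cRelu STEs to critical points for Gaussian input and a binary teacher, assuming that the filter stays away from zero. Long et al. (2021) treated monotone STEs for structured data that can be classified perfectly. Jeong et al. (2025) obtained sample complexity bounds for Gaussian input and planted binary weights. Ying (2026) reduced the identity STE with the hinge loss and a fixed output layer to the perceptron, and derived generalization bounds. Eamaz (2027) proved that wide rounded networks fit finite data with labels on the output grid, and that training does not settle for almost all labels off the grid. These works do not give convergence to stationary points of a misspecified population loss for general data, and we know of no earlier classification of the surrogates that achieve it.

Surrogates with negative lobes are not new. Yin, Corradi & Bohté (2021) found empirically that their multi-Gaussian surrogate trains spiking networks well, and it turns out to satisfy our conditions.

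Several ingredients of our proofs are also known. Gradients as boundary integrals, and smoothing with a shrinking bandwidth, appear in maximum score estimation (Kim & Pollard (1990); Horowitz (1992)). There the bandwidth is prescribed, whereas here the iteration shrinks it by itself. Averaging the derivatives on the two sides of a jump is the trapezoid rule used by Liu et al. (2023). Arora et al. (2019) showed that norm growth in scale-invariant networks acts as a learning rate schedule. Our treatment of saddle points adapts the stable manifold approach of Lee et al. (2016) and Panageas et al. (2019).

### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm and $e_1,e_2,\dots$ for the standard basis. The step function is $\sigma(x)=1_{\{x>0\}}$, the standard normal density is $\psi$, and $p=\psi(0)=1/\sqrt{2\pi}$. A superscript $+$ marks the next iterate. Positive constants $c,C$ may change between lines, and $\asymp$ means equality up to such constants.

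## 2 General theory of STEs in one-hidden-layer CNN with binary activation

### 2.1 Preliminaries

The input $Z\in\mathbb R^{m\times n}$ consists of patches $z_1,\dots,z_m$, with $n\ge2$. The network has $K$ filters,
$$y=\sum_{k=1}^K\sum_{i=1}^m v_{ki}\,\sigma(z_i\cdot w_k).$$
PSTE considers $K=1$. Put $R_k=|w_k|$, $u_k=w_k/R_k$ and $\Pi_k=I-u_ku_k^T$. The output depends only on $\theta=(v,u)$, and so does the population loss
$$L(\theta)=\tfrac12\mathbb E(y-y^*)^2 .$$
Gradients in $u_k$ are taken on the unit sphere. Let $\Omega$ be the set of $\theta$ with no unused or parallel filters, that is, $(v_{ki})_{i}\ne0$ for each $k$ and $u_k\ne\pm u_l$ for $k\ne l$. A stationary point is *nondegenerate* if $L$ is $C^2$ near it and the Hessian in $\theta$ is invertible.

The data are *regular* if $\mathbb E(y^*)^2<\infty$, the input has a density $P$ with $P(0)>0$, and both $P$ and $Q=P\,\mathbb E[y^*|Z]$ are locally Lipschitz with
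$$|P|+|Q|+|\nabla P|+|\nabla Q|\le\Lambda(1+|Z|)^{-mn-3}\quad\text{a.e.}\tag{1}$$
for some $\Lambda$. The patches may be dependent and the labels may be noisy. No symmetry or teacher network is assumed. Discontinuous teachers, such as that of Yin et al. (2019), are not included.

### 2.2 Back-propagation and STE gradients

An STE is a bounded measurable function $\rho$, the derivative of the surrogate activation. For example, cRelu has $\rho=1_{(0,r)}$. The STE gradient is
$$g_k(v,w)=\mathbb E\Big[(y-y^*)\sum_i v_{ki}\,\rho(z_i\cdot w_k)\,z_i\Big].$$

**Algorithm 1** (Yin et al. (2019); PSTE). Given $v^0,w^0$ and a learning rate $\eta>0$, iterate
$$v^{t+1}=v^t-\eta\nabla_vL(\theta^t),\qquad w_k^{t+1}=w_k^t-\eta\,g_k(v^t,w^t).$$

We call $\rho$ *localized* if $\int x^2|\rho|\,dx<\infty$. In that case we set
$$a=\int\rho,\qquad a'=\int\operatorname{sgn}(x)\rho,\qquad b=\int|x|\rho,\qquad b'=\int x\rho .$$

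**Lemma 1.** Let the data be regular and $\rho$ localized. On $\Omega$, the gradient $\nabla L$ exists and is locally Lipschitz, and $H(u)=\nabla_v^2L$ is positive definite. There are locally Lipschitz functions $T_k$, $S_k$ and $J_k>0$ of $\theta$ such that, for $R_k\ge1$,
$$\Pi_kg_k=\frac{a\nabla_{u_k}L+a'T_k}{R_k}+O(R_k^{-2}),\tag{2}$$
$$u_k\cdot g_k=\frac{bJ_k+b'S_k}{R_k^2}+O(R_k^{-3}).\tag{3}$$
On a compact subset of $\Omega$, the constants depend on the data only through $\Lambda$.

The term $J_k$ comes from the jump of the residual where a unit switches on. The network itself produces this jump, so $J_k$ is positive whatever the labels are. This allows one fixed surrogate to increase the norm for all regular data.

### 2.3 Proper STEs

**Definition.** An STE is *proper* if the following holds for all $K,m,n$, all regular data and every nondegenerate local minimum $\theta^*\in\Omega$. For each neighbourhood $V$ of $\theta^*$, there are a neighbourhood $U$ and numbers $R_*,\eta_*>0$ such that every run with $\theta^0\in U$, $\min_kR_k^0\ge R_*$ and $\eta\le\eta_*$ stays in $V$ and satisfies $\theta^t\to\theta^*$.

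**Theorem 2.** A localized STE is proper if and only if
$$a>0,\qquad b<0,\qquad a'=b'=0.\tag{4}$$

A nonnegative $\rho$ has $b\ge0$, so the cRelu, hard-tanh and sigmoid STEs are not proper. The following even surrogates are proper.

1. The difference of two hard-tanh derivatives $\rho=\frac32\,1_{[-1,1]}-\frac12\,1_{[-2,2]}$ has $a=1$ and $b=-\frac12$.
2. The multi-Gaussian surrogate with threshold zero is the combination of normal densities $(1+h)\mathcal N(0,\tau^2)-h\mathcal N(\tau,s^2\tau^2)-h\mathcal N(-\tau,s^2\tau^2)$. It has $a=1-h$ and $b\le2p\tau(1+h-2hs)$. The values $h=0.15$ and $s=6$ of Yin, Corradi & Bohté (2021) satisfy (4).

Sufficiency in Theorem 2 is a special case of a nonlocal statement.

**Theorem 3.** Let the data be regular, and let $\rho$ be localized and satisfy (4). Let $W$ be open with compact closure in $\Omega$, and let $\mathcal K\subset W$ be compact with $\max_{\mathcal K}L<\min_{\partial W}L$. There are $R_*,\eta_*,C_0>0$ such that runs with $\theta^0\in\mathcal K$, $\min_kR_k^0\ge R_*$ and $\eta\le\eta_*$ have the following properties.

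**(a)** The run stays in $W$, and $(R_k^t)^3-(R_k^0)^3\asymp\eta t$. The quantity $L(\theta^t)+C_0\sum_k1/R_k^t$ is nonincreasing, and $\nabla L(\theta^t)\to0$.

**(b)** If $\overline W$ contains finitely many stationary points, then $\theta^t$ converges to one of them. Whenever $\theta^t$ converges to a nondegenerate local minimum $\theta^*$,
$$L(\theta^t)-L(\theta^*)=O(t^{-2/3}),\qquad|\theta^t-\theta^*|=O(t^{-1/3}).$$

**(c)** Suppose that $P,Q$ are $C^1$ and that all stationary points in $\overline W$ are nondegenerate. Then, for each $\eta\le\eta_*$, the limit is a local minimum for Lebesgue-almost all such initial weights $(v^0,w^0)$.

For one filter, the set $W$ can be removed from the hypotheses. Put $L_0=\frac12\mathbb E(y^*)^2$ and $q(u)=\mathbb E[y^*\sigma(Zu)]\in\mathbb R^m$.

**Corollary 4.** Let $K=1$, with data and $\rho$ as in Theorem 3. Let $\mathcal K$ be any compact set of pairs $(v,u)$ with $q(u)\neq0$, and let $\delta>0$. For sufficiently large $R^0$ and small $\eta$, every run from $\mathcal K$ satisfies
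$$\nabla L(\theta^t)\to0,\qquad\lim_tL(\theta^t)\le\min_vL(v,u^0)+\delta .$$
Statements (b) and (c) hold with $\{L<L_0\}$ in place of $\overline W$.

**Proposition 5.** Let the data and $\rho$ be as in Theorem 3, with $Z$ and $y^*$ bounded. Replace the expectations in Algorithm 1 by one fresh sample per step, and use deterministic learning rates with $\sum\eta_t=\infty$. Let $\theta^*\in\Omega$ be a nondegenerate local minimum, and let $\varepsilon>0$. If $|\theta^0-\theta^*|$, $\sum_k1/R_k^0$ and $\sum\eta_t^2$ are small enough, then $\theta^t\to\theta^*$ with probability at least $1-\varepsilon$.

The proofs are in Appendix A. Appendix A.6 shows that the threshold $R_*$ must depend on the data, and that the exponent $1/3$ cannot be improved for any localized proper STE.

## 3 One-hidden-layer CNN with binary activation: Gaussian input and labels generated by a cubic polynomial

Let $K=m=1$ and $n\ge2$, and take
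$$z\sim\mathcal N(0,I_n),\qquad y^*=1+z_1+\tfrac12z_1^2z_2 .\tag{5}$$
Whenever $m=1$, subscripts on $z$ and $u$ denote coordinates.

### 3.1 Population loss and stationary points

Gaussian integration by parts gives
$$L=L_0+\tfrac14v^2-v\,q(u),\qquad q(u)=\tfrac12+p\,f(u),\qquad f(u)=u_1+\tfrac12u_2(1-u_1^2).$$
On the sphere, the Euclidean gradient $(1-u_1u_2,\frac12(1-u_1^2),0,\dots,0)$ of $f$ never vanishes. A critical point of $f$ therefore has the form $u=(\cos\varphi,\sin\varphi,0,\dots,0)$. On this circle,
$$\frac{df}{d\varphi}=-\sin\varphi\,\big(1-\tfrac32\sin\varphi\cos\varphi\big),$$
which vanishes only at $\pm e_1$. Hence $|f|\le1$ and $q>0$, and $L$ has exactly two stationary points:

1. the global minimum $\theta^*=(v^*,e_1)$, where $v^*=1+2p$;
2. the saddle point $(1-2p,-e_1)$.

Both are nondegenerate, because $f-u_1$ vanishes to third order at $\pm e_1$.

### 3.2 STE gradient

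**Theorem 6.** Let $\rho\ge0$ be bounded, with a positive lower limit at $0^+$ or at $0^-$. Assume one of the following:

(i) $\rho$ has a positive lower limit at $+\infty$ or at $-\infty$;

(ii) $\int|x|\rho<\infty$, or $\rho(x)=O(x^{-2})$.

Then, in the model (5), no run of Algorithm 1 has its loss converge to $\min L$, whatever the initial weights and the learning rate are.

*Proof.* Suppose that the loss converges to $\min L$. Then $w^t\neq0$ eventually, and $\theta^t\to\theta^*$. Define the bounded functions
$$M_j(R)=\int|x|^j\rho(Rx)\psi(x)\,dx .$$
Given $u\cdot z=x$, the conditional means of $y^*$ and $y^*\Pi z$ are polynomials in $x$ of degree at most three. Their coefficients are continuous in $u$, and at $u=e_1$ the polynomials are $1+x$ and $\frac12x^2e_2$. Since $v^*-1>\frac12$, we obtain for large $t$
$$\Pi g=-\tfrac12v^*M_2\,e_2+o(1),\qquad u\cdot g\ge v\big(\tfrac12M_1-M_2-M_4\big),\qquad|g|\le C(M_0+M_4).\tag{6}$$

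In particular, $R^+\le R+C\eta$. The assumption at the origin bounds $M_2$ below on bounded sets of $R$. If $R^t$ had a bounded subsequence, then $\Pi u^+=-\eta\Pi g/R^+$ would stay away from zero along it. This contradicts $u^+-u\to0$. Hence $R^t\to\infty$, and we exclude this in each of the two cases.

#### 3.2.1 Identity and Relu STEs

These belong to case (i). Fatou's lemma gives $\liminf_{R\to\infty}M_2>0$. Since $u^+-u=-\eta\Pi g/R+O(R^{-2})$, Eq. (6) yields
$$u_2^{t+1}-u_2^t\ge c/R^t\ge c/t$$
for large $t$. This is impossible for a bounded sequence.

#### 3.2.2 Clipped Relu, hard-tanh and sigmoid STEs

These belong to case (ii). Here $\rho$ is integrable, so $|g|=O(1/R)$. Also
$$R^2M_j=\int|x|\rho(x)\,|x/R|^{j-1}\psi(x/R)\,dx,$$
so $R^2M_1$ increases to $p\int|x|\rho\in(0,\infty]$. If this limit is finite, dominated convergence gives $R^2(M_2+M_4)\to0$. If it is infinite, then $\rho\le Cx^{-2}$ gives $R^2(M_2+M_4)=O(1)$. In both situations, (6) yields $u\cdot g\ge cR^{-2}$. Thus
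$$(R^+)^2=R^2-2\eta R\,u\cdot g+\eta^2|g|^2<R^2$$
for large $t$, which contradicts $R^t\to\infty$. ∎

#### 3.2.3 Proper STEs

Let $\rho$ be localized and satisfy (4), and take any $v^0$ and any $u^0\ne-e_1$. The value $\min_vL(v,u^0)=L_0-q(u^0)^2$ lies below the loss at the saddle point. By Corollary 4, for large $R^0$ and small $\eta$ the run converges to the global minimum, with excess loss $O(t^{-2/3})$.

## 4 Summary

For one hidden layer, the squared loss and regular data, we have determined which localized STEs make every nondegenerate true minimum stable at large scale. The conditions $b'=0$ and $b<0$ send the filter norms to infinity. The conditions $a'=0$ and $a>0$ make the limiting update a true gradient step. Monotone surrogates violate $b<0$, and the standard ones can miss the minimum from every initialization. The positive results need a large initial norm and in general concern local minima. Deeper networks, other losses and a classification of nonlocalized surrogates remain open.

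## A Derivation of Sec. 2

### A.1 Expansion of the STE gradient (Lemma 1)

Regard $Z$ as a vector $x\in\mathbb R^{mn}$. Let $h$ be $P$, $Q$, or one of them multiplied by a coordinate. For linearly independent vectors $A,B$, put
$$I_h(A,B,s)=\int\delta(A\cdot x-s)\,\sigma(B\cdot x)\,h\,dx=\frac1{|\det M|}\int_{\xi_2>0}h\big(M^{-1}(s,\xi_2,\dots,\xi_{mn})\big)\,d\xi_2\cdots d\xi_{mn}.$$
Here $M$ is an invertible matrix with first rows $A,B$, whose other rows are kept fixed locally. By (1),
$$|h|+(1+|x|)|\nabla h|\le C(1+|x|)^{-mn-1}.$$
This bound is integrable over hyperplanes, uniformly in the hyperplane. Hence $I_h$ is bounded and Lipschitz in $(A,B,s)$, locally in $(A,B)$ and uniformly in $s$. If $P,Q$ are $C^1$, dominated convergence shows that $I_h$ is $C^1$. The same statements hold without the factor $\sigma(B\cdot x)$.

For $h=P$ or $Q$ we have
$$\nabla_A\int\sigma(A\cdot x)\sigma(B\cdot x)h\,dx=I_{xh}(A,B,0),\tag{7}$$
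and again the factor $\sigma(B\cdot x)$ may be omitted. To see this, replace the first step function by a smooth one whose derivative $\sigma_\epsilon'$ is a probability density on $[-\epsilon,\epsilon]$. The gradient becomes $\int\sigma_\epsilon'(s)I_{xh}(A,B,s)\,ds$, which converges locally uniformly as $\epsilon\to0$.

Write $\alpha=(k,i)$ and $\sigma_\alpha=\sigma(z_i\cdot u_k)$. On $\Omega$, distinct units have linearly independent normals. Since $\sigma_\alpha^2=\sigma_\alpha$,
$$L=L_0+\tfrac12\sum_{\alpha\ne\beta}v_\alpha v_\beta\int\sigma_\alpha\sigma_\beta P+\sum_\alpha\int\sigma_\alpha\big(\tfrac12v_\alpha^2P-v_\alpha Q\big).$$
Define
$$D_\alpha=P\sum_{\beta\ne\alpha}v_\beta\sigma_\beta+\tfrac12v_\alpha P-Q,\qquad\langle h\rangle_\alpha(s)=\int\delta(z_i\cdot u_k-s)\,h\,dZ .$$
By (7), $\nabla L$ is locally Lipschitz and
$$\nabla_{u_k}L=\sum_iv_\alpha\langle D_\alpha\Pi_kz_i\rangle_\alpha(0).$$

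The matrix $H$ is the Gram matrix of the $\sigma_\alpha$. Suppose that a linear combination of them vanishes almost everywhere near the origin. Crossing the hyperplane of one unit at a point lying on no other hyperplane shows that its coefficient is zero. As $P>0$ near the origin, $H$ is positive definite.

Next, $Py-Q=D_\alpha+\frac12v_\alpha\operatorname{sgn}(z_i\cdot u_k)P$ almost everywhere. Put
$$G_k(\theta,s)=\sum_iv_\alpha\big\langle D_\alpha+\tfrac12v_\alpha\operatorname{sgn}(s)P\big\rangle_\alpha(s),$$
and define $F_k$ in the same way with the factor $\Pi_kz_i$ inside the brackets. Fubini's theorem gives
$$\Pi_kg_k=\frac1{R_k}\int\rho(x)F_k(\theta,x/R_k)\,dx,\qquad u_k\cdot g_k=\frac1{R_k^2}\int x\rho(x)G_k(\theta,x/R_k)\,dx.\tag{8}$$
Both $F_k$ and $G_k$ are bounded and Lipschitz on each side of $s=0$. Their one-sided limits are $F_k(\theta,0^\pm)=\nabla_{u_k}L\pm T_k$ and $G_k(\theta,0^\pm)=S_k\pm J_k$, where
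$$T_k=\tfrac12\sum_iv_\alpha^2\langle P\,\Pi_kz_i\rangle_\alpha(0),\qquad S_k=\sum_iv_\alpha\langle D_\alpha\rangle_\alpha(0),\qquad J_k=\tfrac12\sum_iv_\alpha^2\langle P\rangle_\alpha(0)>0 .$$
Replacing $F_k,G_k$ in (8) by these limits gives errors of at most $CR_k^{-2}\int|x\rho|$ and $CR_k^{-3}\int x^2|\rho|$. This proves (2) and (3). Eq. (8) also shows that $g_k$ is continuous. ∎

### A.2 Convergence (Theorem 3(a), (b) and sufficiency in Theorem 2)

**One step.** Let $\theta\in\overline W$, and put $h_k=\eta/R_k^2$. For large $R_k$ and small $\eta$, Lemma 1 gives
$$R_k^+=R_k-\eta\,u_k\cdot g_k+O(\eta^2R_k^{-3})=R_k+h_k\big(-bJ_k+O(1/R_k)\big),\tag{9}$$
$$u_k^+=u_k-h_k\big(a\nabla_{u_k}L+O(1/R_k)\big).\tag{10}$$
Of the conditions (4), Eq. (9) uses only $b'=0$. Since $-bJ_k\ge c$ on $\overline W$,
$$(R_k^+)^3-R_k^3\asymp\eta,\qquad\frac1{R_k}-\frac1{R_k^+}\ge\frac{c\eta}{R_k^4}.\tag{11}$$
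We now use the Lipschitz continuity of $\nabla L$, Eq. (10), and the inequality $C|\nabla_{u_k}L|/R_k\le\frac a2|\nabla_{u_k}L|^2+C'R_k^{-2}$. They give
$$L^+\le L-\frac\eta2|\nabla_vL|^2-\frac a2\sum_kh_k|\nabla_{u_k}L|^2+C\eta\sum_kR_k^{-4}.\tag{12}$$
By (11), for a suitable $C_0$ the function $E=L+C_0\sum_k1/R_k$ satisfies
$$E^+\le E-\frac\eta2|\nabla_vL|^2-\frac a2\sum_kh_k|\nabla_{u_k}L|^2.\tag{13}$$

**Invariance.** Fix $L_1$ strictly between $\max_{\mathcal K}L$ and $\min_{\partial W}L$. The set $\mathcal K'=\overline W\cap\{L\le L_1\}$ is a compact subset of $W$, so for small $\eta$ a step from $\mathcal K'$ lands in $W$. Choose $R_*$ with $\max_{\mathcal K}L+C_0K/R_*\le L_1$. By induction, (11) and (13) keep the run in $\mathcal K'$ with increasing norms. Summing (11) gives the stated growth of $R_k^t$.

**Stationarity.** From now on, constants may depend on the run. We have $h_k\asymp\gamma_t:=(1+t)^{-2/3}$. With $x_t=|\nabla L(\theta^t)|$, Eq. (13) gives $\sum\gamma_tx_t^2<\infty$.

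Let $\lambda>0$ be a lower bound for the eigenvalues of $H$ on $\overline W$. Since $\nabla_vL(v^+,u)=(I-\eta H)\nabla_vL(v,u)$ and $|u^+-u|\le C\gamma_t$,
$$|\nabla_vL(\theta^{t+1})|\le(1-\eta\lambda)|\nabla_vL(\theta^t)|+C\gamma_t .$$
Thus $\nabla_vL(\theta^t)=O(\gamma_t)$ and $|\theta^{t+1}-\theta^t|=O(\gamma_t)$. It follows that
$$|x_{t+1}^3-x_t^3|\le C\gamma_t(x_t^2+\gamma_t^2),$$
which is summable. So $x_t$ converges, and its limit is zero because $\sum\gamma_t=\infty$. This proves (a).

**Limit and rate.** The steps tend to zero, so the set of limit points is connected. It consists of stationary points, and hence is a single point if there are finitely many of those.

Near a nondegenerate minimum, $\Delta=L-L(\theta^*)$ satisfies $\Delta\asymp|\theta-\theta^*|^2\asymp|\nabla L|^2$. For large $t$, Eq. (12) becomes
$$\Delta_{t+1}\le(1-c\gamma_t)\Delta_t+C\gamma_t^2 .$$
Since $\gamma_t-\gamma_{t+1}=o(\gamma_t^2)$, induction gives $\Delta_t=O(\gamma_t)$. This proves (b).

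For sufficiency in Theorem 2, take $W\subset V$ to be a small ball about $\theta^*$ whose closure contains no other stationary point. Take $\mathcal K$ to be a sufficiently small concentric closed ball. ∎

### A.3 Avoidance of saddle points (Theorem 3(c))

Fix $\eta$ and one of the finitely many stationary points $\theta^*$ that are not local minima. By A.1, $L$ is now $C^2$. Let $\bar v(u)=\arg\min_vL(v,u)$, and let $\bar H$ be the Hessian of $L(\bar v(u),u)$ at $u^*$. This is the Schur complement of the positive definite block $H$, so it has a negative eigenvalue.

By (9), every run converging to $\theta^*$ has $(R_k^t)^3/t\to3\eta|b|J_k(\theta^*)$. Hence $ah_k/\gamma_t\to d_k$, for constants $d_k>0$ that are the same for all these runs. Use the coordinates
$$\omega=v-\bar v(u),\qquad\xi_k=\Pi_k^*u_k/\sqrt{d_k},\qquad\ell_k=\log R_k,\qquad X=(\xi,\ell),$$
where $\Pi_k^*$ is the projection at $u_k^*$. For any $\delta>0$, each such run eventually lies at time $t$ in the convex set
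$$B_t=\Big\{|\omega|\le\delta,\ |\xi|\le\delta,\ \big|\ell_k-\tfrac13\log\big(3\eta|b|J_k(\theta^*)t\big)\big|\le\delta\text{ for all }k\Big\}.$$

With $\zeta_k=R_kg_k$ and $h_k=\eta e^{-2\ell_k}$, the update reads
$$u_k^+=\frac{u_k-h_k\zeta_k}{|u_k-h_k\zeta_k|},\qquad\ell_k^+=\ell_k+\log|u_k-h_k\zeta_k|,\qquad\omega^+=(I-\eta H(u))\omega+\bar v(u)-\bar v(u^+).$$
Differentiate (8) under the integral sign. Dominated convergence shows that $\zeta_k-a\nabla_{u_k}L$ and its first derivatives in $(\theta,\ell_k)$ tend to zero as $\ell_k\to\infty$, locally uniformly in $\theta$.

Let $\mathcal H$ be the symmetric matrix that equals $\operatorname{diag}(\sqrt{d_k})\,\bar H\operatorname{diag}(\sqrt{d_k})$ on $\xi$ and zero on $\ell$. Given $\epsilon>0$, take $\delta$ small and $t$ large. By the mean value theorem, the difference $(\hat\omega,\hat X)$ of two points of $B_t$ then obeys
$$|\hat X^+-(I-\gamma_t\mathcal H)\hat X|\le\gamma_t\big(C_1|\hat\omega|+\epsilon|\hat X|\big),\qquad|\hat\omega^+|\le\big(1-\tfrac12\eta\lambda\big)|\hat\omega|+\epsilon|\hat X|,$$
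where $C_1$ does not depend on $\epsilon$.

Split $X=X_1+X_2$ along the negative and nonnegative eigenspaces of $\mathcal H$, and let $-\mu$ be the largest negative eigenvalue. Put $\nu=\mu/(6C_1)$ and $\epsilon=\min(\mu/12,\nu\eta\lambda/4)$. On the cone
$$|\hat X_2|\le|\hat X_1|,\qquad|\hat\omega|\le\nu|\hat X_1|,$$
the estimates give, for large $t$,
$$|\hat X_1^+|\ge\big(1+\tfrac23\mu\gamma_t\big)|\hat X_1|,\qquad|\hat X_2^+|\le\big(1+\tfrac13\mu\gamma_t\big)|\hat X_1|,\qquad|\hat\omega^+|\le\nu|\hat X_1| .$$
So the cone is preserved, and a nonzero difference in it grows without bound.

The sets $B_t$ have bounded diameter. For large $N$, two states at time $N$ whose runs stay in $B_t$ for all $t\ge N$ must therefore satisfy $|\hat X_1|\le\max(|\hat X_2|,|\hat\omega|/\nu)$. These states lie on a Lipschitz graph over $(\omega,X_2)$, which is a null set.

On $\{\theta\in W,\ \min_kR_k>1\}$, the update of $(v,w)$ is the identity minus $\eta$ times a $C^1$ map with bounded derivative. For small $\eta_*$ it is a local diffeomorphism, so preimages of null sets are null. Taking the union over $N$ and $\theta^*$ proves (c). ∎

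### A.4 One filter and one sample (Corollary 4 and Proposition 5)

*Proof of Corollary 4.* For $K=1$, all of A.1 except the positivity of $J$ holds on the whole of $\mathbb R^m\times S^{n-1}$. In particular $H\succeq\lambda I$ there, and
$$\min_vL(v,u)=L_0-\tfrac12q^TH^{-1}q .$$
After decreasing $\delta$, this value is at most $L_0-3\delta$ on $\mathcal K$.

The recursion $v^+=(I-\eta H)v+\eta q$ keeps $v$ bounded. During the first $N=\lceil\tau/\eta\rceil$ steps, $w$ therefore moves by $O((\tau+1)/R^0)$ when $R^0$ is large. Hence $u^N\to u^0$ and $|v^N-\bar v(u^0)|\le Ce^{-\lambda\tau}+o(1)$ as $R^0\to\infty$, uniformly on $\mathcal K$ and in small $\eta$. Choose $\tau$, and then $R^0$, so large that $L(\theta^N)\le\min_vL(v,u^0)+\delta/2$.

Now apply Theorem 3 to the compact set $\{L\le L_0-2\delta\}$ inside $W=\{L<L_0-\delta\}$, with $C_0/R^N\le\delta/2$. The closure of $W$ is compact and excludes $v=0$, as required. For (c), the first $N$ updates are also local diffeomorphisms. ∎

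*Proof of Proposition 5.* We use the theorem of Robbins & Siegmund (1971). It states that if nonnegative adapted processes satisfy $\mathbb E_tX_{t+1}\le X_t+A_t-B_t$, then $X_t$ has a finite limit and $\sum B_t<\infty$, almost surely on $\{\sum A_t<\infty\}$.

Stop the run when $\theta$ leaves a small ball about $\theta^*$, or when some $R_k$ falls below a large constant. Before that time, the sampled gradients are bounded. The sampled STE gradient also has second moment at most $C\int\rho(R_ks)^2ds\le C/R_k$. Put $Y=(\sum_kR_k^3)^{1/3}$. Taylor expansion in $(v,w)$ and Lemma 1 give, for small $\eta_t$,
$$\mathbb E_t\frac1{R_k^+}\le\frac1{R_k}-\frac{c\eta_t}{R_k^4},\qquad\mathbb E_t(R_k^+)^3\le R_k^3+C\eta_t,$$
$$\mathbb E_tL^+\le L-c\eta_tY^{-2}|\nabla L|^2+C\eta_t\sum_kR_k^{-4}+C\eta_t^2 .$$
Thus $L-L(\theta^*)+C_0\sum_k1/R_k+C\sum_{s\ge t}\eta_s^2$, once stopped, is a nonnegative supermartingale for a suitable $C_0$. At the stopping time it exceeds a fixed positive number, while its initial value is as small as we wish. By the maximal inequality, the run is stopped with probability at most $\varepsilon$.

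On the remaining event, this supermartingale and each $1/R_k$ converge almost surely, and
$$\sum_t\eta_tR_k^{-4}<\infty,\qquad\sum_t\eta_tY^{-2}|\nabla L|^2<\infty .$$
As $\sum\eta_t=\infty$, each $R_k$ tends to infinity, and so $L$ converges. Concavity of the cube root gives $\mathbb E_tY^+\le Y+C\eta_tY^{-2}$. Since $Y\to\infty$, the quoted theorem forces $\sum\eta_tY^{-2}=\infty$. Hence $\liminf|\nabla L|=0$. It follows that $L\to L(\theta^*)$ and $\theta^t\to\theta^*$. ∎

### A.5 Necessity of the moment conditions (Theorem 2)

If $\rho=0$ almost everywhere, the filters never move, so we assume otherwise. Take $K=m=1$ and $n=2$, and write $u=(\cos\varphi,\sin\varphi)$ and $e=(-\sin\varphi,\cos\varphi)$. For small steps,
$$\tan(\varphi^+-\varphi)=-\frac{\eta\,e\cdot g}{R-\eta\,u\cdot g}.\tag{14}$$

The *base model* with parameter $\kappa$ is
$$z\sim\mathcal N(0,I_2),\qquad y^*=1+z_1+\kappa(|z|^2-2).$$
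For every $\kappa$ it has $L=L_0+v^2/4-vq$ with $q=\frac12+p\cos\varphi$. The point $\theta^*=(1+2p,e_1)$ is a nondegenerate minimum. Moreover $T=0$ and $S(\theta^*)=pv^*(v^*/2-1+\kappa)$.

#### A.5.1 Perturbations invisible to the loss

Call a compactly supported Lipschitz function $\chi$ *invisible* if $\int_0^\infty\chi(rz)\,r\,dr=0$ for all $z\ne0$. Adding $\chi/P$ to the label adds $\chi$ to $Q$ and preserves regularity. It changes $L$ only by a constant, because the network is constant along rays.

Choose an open half-line, $x>0$ or $x<0$, on which $\rho$ is not almost everywhere zero. Since $\rho$ is bounded, $x\rho(x)$ is not almost everywhere constant there. So there is a smooth $f_0$ with compact support in this half-line such that
$$\int|x|f_0=0,\qquad\int x\rho(x)\,|x|f_0=1 .$$
Choose $f_1\in C_c^\infty(\mathbb R;\mathbb R^2)$ with $\int f_1=e_1$ and $\int sf_1(s)\,ds=e_2$. Put $\chi(z)=f_0(z_1)f_1(z_2/z_1)$. Its components are smooth and invisible, and $\int\rho(z_1)z_j\chi\,dz=e_j$ for $j=1,2$. Its support lies in $\{|z_1|\ge d,\ |z|\le1/d\}$ for some $d\in(0,1)$.

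For $R\ge1$, define
$$\chi_{R,\varphi}(z)=R^{-1}\chi(R\,u\cdot z,\ e\cdot z).$$
These functions are invisible, uniformly Lipschitz, and supported in $|z|\le1/d$. Let $\mathbf c\in\mathbb R^2$. By a change of variables, adding $\mathbf c\cdot\chi_{R,\varphi}$ to $Q$ changes the vector
$$v^{-1}\big(R^3\,u\cdot g,\ R^2\,e\cdot g\big),\quad\text{evaluated at }(v,Ru),\tag{15}$$
by exactly $-\mathbf c$.

#### A.5.2 The case $b'\neq0$ or $b=b'=0$

Choose $\kappa$ so that $bJ+b'S=0$ at $\theta^*$. For scales $r_1<r_2<\cdots$ to be fixed below, put
$$\varphi_j=r_j^{-2},\qquad v_j=2q(\varphi_j),\qquad w^{(j)}=r_ju(\varphi_j),\qquad\chi_j=\chi_{r_j,\varphi_j}.$$
Then $\partial_vL=0$ at $(v_j,w^{(j)})$. Let $\beta_j$ be the vector (15) at this point in the base model. The leading coefficients in (2) and (3) are Lipschitz and vanish at $\theta^*$, so the sequence $\beta_j$ is bounded.

If $r_1$ is large, then $3d/(4r_i)\le|z_1|\le2/(dr_i)$ on the support of $\chi_i$. On that support we also have $|u(\varphi_j)\cdot z|\ge d/(2r_i)$ for all $j>i$. The supports are disjoint if the scales grow fast enough.

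Add $\sum_i\mathbf c_i\cdot\chi_i$ to $Q$. The equations $g(v_j,w^{(j)})=0$ become
$$\mathbf c_j+\sum_{i\ne j}B_{ji}\mathbf c_i=\beta_j,\qquad\|B_{ji}\|\le Cr_j^3\int|\rho(w^{(j)}\cdot z)|\,|\chi_i|\,dz.\tag{16}$$
For $i>j$, we get $\|B_{ji}\|\le Cr_j^3r_i^{-2}$. For $i<j$,
$$\|B_{ji}\|\le Cr_j^2\int_{|x|\ge dr_j/(2r_i)}|\rho|\le Cr_i^2\int_{|x|\ge dr_j/(2r_i)}x^2|\rho| .$$
Each bound tends to zero as the larger scale grows with the smaller one fixed. We can thus choose the scales inductively so that $\|B_{ji}\|\le2^{-i-j}$. A Neumann series then gives a bounded solution $(\mathbf c_j)$ of (16).

The terms $\mathbf c_i\cdot\chi_i$ have disjoint supports in a fixed ball, uniformly bounded gradients, and suprema tending to zero. Their sum is therefore Lipschitz and invisible. The new data are regular, and $\theta^*$ is still a nondegenerate minimum.

Every $(v_j,w^{(j)})$ is now a fixed point of Algorithm 1, for every $\eta$. The corresponding values of $\theta$ differ from $\theta^*$ but tend to it, and the norms tend to infinity. Hence $\rho$ is not proper.

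#### A.5.3 The case $b'=0$, $b>0$

Consider the base model with $\kappa=0$, together with its perturbations by $e_2\cdot\chi_{r,0}$ for $r\ge1$. All these models share $J$ and a constant $\Lambda$. By (9), there are a common neighbourhood $V_0$ of $\theta^*$ and a common $\bar R\ge1$ such that
$$R-C\eta\le R^+\le R-c\eta R^{-2}\qquad\text{for }\theta\in V_0,\ R\ge\bar R,\ \eta\le1 .$$

Put $r=\bar R+1$. By (15), we have $e\cdot g(v^*,re_1)\ne0$ either in the base model or in its perturbation at scale $r$. Fix such a model. By continuity, there are $\delta\in(0,1)$ and a neighbourhood $V_1\subset V_0$ of $\theta^*$ such that $e\cdot g$ has constant sign and modulus at least $c$ on $V_1\times[r-\delta,r+\delta]$.

A run that starts with $R^0>r+\delta$ and stays in $V_1$ must cross this interval of norms. For small $\eta$, the crossing takes at least $\delta/(C\eta)$ consecutive steps. By (14), each of them moves $\varphi$ by at least $c\eta$ in the same direction. The total change of $\varphi$ exceeds a positive constant that does not depend on $\eta$ or on the initial point. The run therefore cannot stay in a sufficiently small $V$, and $\rho$ is not proper.

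#### A.5.4 The case $b'=0$, $b<0$

In this case (11) holds along every run that starts at a large norm and stays near a point of $\Omega$. Hence
$$\sum_t\eta(R^t)^{-2}=\infty,\qquad\sum_t\eta(R^t)^{-4}\le C/R^0.\tag{17}$$

Suppose that $a'\ne0$. Take $z\sim\mathcal N(e_2,I_2)$ and $y^*=2p+z_1$. Then
$$H=\Pr(u\cdot z>0)=\tfrac12+p\varphi+O(\varphi^3),\qquad q=2pH+\psi(\sin\varphi)\cos\varphi,$$
and so
$$\min_vL=L_0-\frac{q^2}{2H}=L_0-4p^2\big(1-(1-p^2)\varphi^2\big)+O(\varphi^3).$$
Thus $(4p,e_1)$ is a nondegenerate local minimum, and $e\cdot T=8p^3$ there. Along a run converging to it, (2) and (14) would give $\varphi^+-\varphi=-\eta R^{-2}(8p^3a'+o(1))$. This contradicts the first part of (17).

Finally, suppose that $a\le0$. In the base model with $\kappa=0$,
$$e\cdot g=v\sin\varphi\int\rho(Rx)\psi(x)\,dx=v\sin\varphi\,\big(ap/R+O(R^{-3})\big).$$
Near $\theta^*$, Eq. (14) then gives $\varphi^+\ge\varphi-C\eta R^{-4}$ whenever $\varphi>0$. Take any small $\varphi^0>0$, and then $R^0$ large. By (17), $\varphi^t\ge\varphi^0/2$ as long as the run stays near $\theta^*$. Hence $\rho$ is not proper.

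These cases cover every violation of (4). ∎

### A.6 Sharpness

Let $\rho$ be localized and satisfy (4).

**The initial scale.** In the base model, take any $R\ge1$ and any $u\ne\pm e_1$. By (15), a suitable invisible perturbation makes $(2q(u),Ru)$ a fixed point of Algorithm 1, although $\nabla L\ne0$ there. So no threshold $R_*$ in Corollary 4 works for all regular data.

**The rate.** Let $z=(x,x+x')$, where $x,x'$ are independent standard normal variables, and let $y^*=1+z_1$. This is a linear image of the base model, and $\theta^*=(1+2p,e_1)$ is again a nondegenerate minimum. At $\theta^*$ we have $\langle P\,e\cdot z\rangle(s)=s\psi(s)$. The function $F$ is smooth on each side of $s=0$. Expanding (8) one order further and using $b'=0$ gives
$$e\cdot g=\frac{a\,\partial_\varphi L}{R}+\frac{\frac12bp(v^*)^2+o(1)}{R^2}\qquad\text{as }\theta\to\theta^*,\ R\to\infty .$$
Suppose that a run in Theorem 3 had $|\theta^t-\theta^*|=o(t^{-1/3})$. Then the first term would be $o(R^{-2})$, and (14) would give $\varphi^{t+1}-\varphi^t\asymp1/t$. This contradicts convergence, so the exponents in Theorem 3(b) are sharp. ∎
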